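# Stochastic Flow-Matching Sampling via One-Step Couplings: A Short Proof of the Coupling-Sensitive KL Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching generates samples by integrating a field learned from coupled source and target points. Guan, Balasubramanian and Kasiviswanathan (2026) bounded the KL error of a stochastic Euler sampler for Gaussian-smoothed flow matching in terms of the fifth moment of the distance between the coupled points. We give a short, self-contained proof of their theorem, with the same constants and for all parameter values. The proof uses no stochastic calculus. It treats the velocity and the score as a single conditional mean, computes the acceleration of one ordinary differential equation, and applies the chain rule for KL divergence. It also gives a stronger inequality, in which the discretization error is quadratic rather than linear in the step size.

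## 1 Introduction

Flow matching turns a coupling of two distributions into dynamics that carry one to the other. These dynamics are simulated in finitely many steps, and one expects few steps to suffice when the coupling pairs nearby points. Estimates based on Lipschitz constants miss this effect, because a coupling with small displacement can have a very steep velocity field.

Concretely, let $(Y_0,Y_1)$ be the coupled pair in $\mathbb R^d$ and put
$$
D_5=\bigl(\mathbb E|Y_1-Y_0|^5\bigr)^{1/5}.
$$
In their study of counterfactual generation, Guan et al. (2026) showed that $D_5$ controls the discretization error once the interpolation is smoothed and the sampler injects noise. This is their main theorem (Theorem 1 there), and their end-to-end guarantee rests on it.

Their proof, the only earlier one we know, consists of eight lemmas and a proposition. It constructs an exact SDE by the superposition principle and compares path laws by a localized Girsanov argument. It then applies Itô's formula to the velocity and the score separately. This requires estimates for their Jacobians, their Laplacians, the Hessian and time derivative of the velocity, and several products.

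The statement of the theorem, however, involves only the marginals at the grid times. For diffusion models, Jain and Zhang (2025) and Jiao et al. (2025) pass from one such marginal to the next by an exact ODE step followed by Gaussian noise. We adapt their comparison to an arbitrary coupling. Within each step we move the interpolation forward and shrink its Gaussian noise along a single straight line, so that only one derivative has to be estimated. Appendix A discusses earlier work further. The contributions are the following.

- **A Short Proof at Full Strength.** We recover the bound of Guan et al. with its explicit constants and with no restriction on the step size. The main estimate is one posterior identity followed by Hölder's inequality. No result of their paper is used.
- **A Second-Order Bound.** The same proof gives discretization error $O(h^2)$ in place of $O(h)$, where $h$ is the step size. With exact fields and fixed smoothing and displacement, $O(d^{3/4}/\varepsilon)$ steps give KL error $\varepsilon^2$. The earlier count was $O(d/\varepsilon^2)$.

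## 2 Problem Setup

We write $|\cdot|$ for the Euclidean norm, $\|V\|_p=(\mathbb E|V|^p)^{1/p}$, and $\log_+a=\max\{\log a,0\}$.

### 2.1 Gaussian-Smoothed Interpolation

Fix $\sigma>0$ and a standard Gaussian vector $G$ independent of $(Y_0,Y_1)$. Set
$$
D=Y_1-Y_0,\qquad S_t=Y_0+tD,\qquad X_t=S_t+\sigma G .
$$
We assume $D_5=\|D\|_5<\infty$. The endpoints themselves need no moments. Let $q_t$ denote the law of $X_t$ and its density. The velocity and the score are
$$
v_t(x)=\mathbb E[D\mid X_t=x],\qquad
s_t(x)=\nabla\log q_t(x)=-\sigma^{-1}\,\mathbb E[G\mid X_t=x]. \tag{1}
$$
The last equality is Tweedie's formula, obtained by differentiating the Gaussian mixture $q_t$.

### 2.2 Stochastic Euler Sampler

Fix $\tau>0$ and an integer $N\ge1$, and put $h=1/N$ and $t_k=kh$. Given measurable approximations $\widehat v_{t_k},\widehat s_{t_k}$ of the two fields, write
$$
b_t=v_t+\tfrac{\tau^2}{2}s_t,\qquad
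\widehat b_{t_k}=\widehat v_{t_k}+\tfrac{\tau^2}{2}\widehat s_{t_k}.
$$
The sampler is
$$
\widehat Z_0\sim q_0,\qquad
\widehat Z_{k+1}=\widehat Z_k+h\,\widehat b_{t_k}(\widehat Z_k)+\tau\sqrt h\,G_k ,
$$
with a fresh standard Gaussian vector $G_k$ at each step. Let $p_k$ be the law of $\widehat Z_k$.

## 3 Coupling-Dependent Sampling Guarantees

**Assumption 1 (Field Accuracy on the Grid).** The following quantities are finite:
$$
\varepsilon_{\rm vel}^2=h\sum_{k=0}^{N-1}\bigl\|(v_{t_k}-\widehat v_{t_k})(X_{t_k})\bigr\|_2^2,\qquad
\varepsilon_{\rm score}^2=h\sum_{k=0}^{N-1}\bigl\|(s_{t_k}-\widehat s_{t_k})(X_{t_k})\bigr\|_2^2 .
$$

**Theorem 1 (Second-Order KL Bound).** *For all $N,d\ge1$ and $\sigma,\tau>0$, if $D_5<\infty$ and Assumption 1 holds, then*
$$
\operatorname{KL}(q_1\,\|\,p_N)\le
\frac{9(d+4)h^2}{\sigma^2\tau^2}\left(D_5+\frac{\tau^2\sqrt{d+4}}{2\sigma}\right)^4
+\frac{d}{2h}\log_+\frac{h\tau^2}{\sigma^2}
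+\frac{2\varepsilon_{\rm vel}^2}{\tau^2}+\frac{\tau^2\varepsilon_{\rm score}^2}{2}. \tag{2}
$$

The logarithmic term vanishes when $h\tau^2\le\sigma^2$. Appendix B proves the theorem. Expanding the fourth power, as done in Appendix C, gives the earlier bound.

**Corollary 1 (Theorem 1 of Guan et al., 2026).** *Under the same hypotheses, let*
$$
A_h=\frac{4(9d+51)}{3}\frac{h^2D_5^4}{\sigma^2}+2\varepsilon_{\rm vel}^2,\qquad
B_h=\frac{124}{3}\frac{h^2(d+6)^3D_5^2}{\sigma^4}+\frac12\varepsilon_{\rm score}^2 .
$$
*Then*
$$
\operatorname{KL}(q_1\,\|\,p_N)\le
\frac{A_h}{\tau^2}+B_h\tau^2+\frac{hd(d+3)}{\sigma^4}\tau^4
+\frac{68h^2(d+6)^3}{3\sigma^6}\tau^6+\frac{2h(d+1)D_5^2}{\sigma^2}. \tag{3}
$$
*If $D_5>0$, the first two terms are equal at $\tau=(A_h/B_h)^{1/4}$.*

Guan et al. write the left side of (3) and the two field errors in terms of an SDE solution $Z$ with $Z_t\sim q_t$. These quantities depend only on the one-time laws of $Z$, so the two statements agree. Their continuity requirement on the learned drifts is not needed here.

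**Remark 1 (Number of Steps).** Take exact fields, $D_5>0$ and $\tau^2=2\sigma D_5/\sqrt{d+4}$. If $N\ge D_5/\sigma$, then $h\tau^2\le\sigma^2$ and (2) becomes
$$
\operatorname{KL}(q_1\,\|\,p_N)\le72\,(d+4)^{3/2}\,h^2\,(D_5/\sigma)^3 .
$$
Hence, for $0<\varepsilon\le1$, the KL error is at most $\varepsilon^2$ with
$$
N=\bigl\lceil 9\,(d+4)^{3/4}(D_5/\sigma)^{3/2}/\varepsilon\bigr\rceil ,
$$
a choice that satisfies $N\ge D_5/\sigma$. The count in Guan et al. is of order $d\,[D_5^2/(\sigma\varepsilon)^2+D_5/\sigma]$, which is at least $2d\,(D_5/\sigma)^{3/2}/\varepsilon$.

**Example 1 (The Order in $h$ Is Sharp).** Let $Y_0=0$ and $Y_1=y$ be deterministic, use exact fields, and put $a=h\tau^2/\sigma^2$. Then $p_k=\mathcal N(t_ky,\sigma^2(1+e_k)I_d)$, where $e_0=0$ and $e_{k+1}=(1-a/2)^2e_k+a^2/4$. As $h\to0$ with the other parameters fixed,
$$
e_N\sim\tfrac a4\bigl(1-e^{-\tau^2/\sigma^2}\bigr),\qquad
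\operatorname{KL}(q_1\,\|\,p_N)\sim\tfrac d4e_N^2\asymp h^2 .
$$

## 4 Conclusion

The coupling-sensitive KL bound follows from a one-step coupling and the chain rule. Comparing marginals in this way also removes the terms of order $h$ that the path-space argument produces. We have not revisited the statistical estimates of Guan et al. Their end-to-end analysis uses the sampling theorem through inequality (3), so Corollary 1 can be substituted there directly.

### AI Use Statement

This paper, including its proofs, was written by an AI system.

---

# Appendix

## A Further Discussion of Related Work

**Transport Followed by Noise.** The closest arguments are those of Jain and Zhang (2025) and Jiao et al. (2025). Both run the probability flow ODE to a lower noise level, restore the noise, and apply the KL chain rule to obtain second-order bounds. We take this scheme from them. Their results concern the Gaussian noising of one distribution and do not cover a general coupling. In that setting their finer estimates give a factor $d^2$, whereas the displacement-free part of (2), like that of (3), has $d^3$. Related conversions of Wasserstein errors into total variation or KL bounds appear in Chen et al. (2023) and Altschuler and Chewi (2024).

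**Other Discrete-Time Proofs.** Wainwright (2026) gives a short proof of a first-order KL bound for diffusion sampling. Han (2026) treats Brownian-bridge interpolants with arbitrary couplings. As we do, Han writes the drift as one conditional mean and uses the discrete chain rule. The general fourth-moment bound there is first order, with a displacement term proportional to $h\,\mathbb E|D|^4/\tau^4$ in our notation. A term of this form would not yield (3) for small $\tau$.

**The Acceleration Identity.** Identity (9) below is a Gaussian-mixture form of the classical momentum balance, which Tsimpos and Marzouk (2025) derive for general interpolants to characterize straight flows. Posterior moment identities also appear in the local error analysis of diffusion predictors by Brosse and Dalalyan (2026). The step added here is to apply the balance along the line $X_t+rU$ defined below. This bounds the velocity and score contributions together, for any coupling.

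## B Proof of Theorem 1

Set
$$
c=\frac{\tau^2}{2\sigma},\qquad U=D-cG,\qquad
M=D_5+c\sqrt{d+4},\qquad \Lambda=\frac{M^2\sqrt{d+4}}{\sigma}.
$$
By the AM–GM inequality, $\mathbb E|G|^{10}=d(d+2)(d+4)(d+6)(d+8)\le(d+4)^5$. Together with (1), this gives
$$
b_t(X_t)=\mathbb E[U\mid X_t],\qquad \|G\|_{10}\le\sqrt{d+4},\qquad \|U\|_5\le M. \tag{4}
$$

**Proof Roadmap.** The vector $X_t+hU=S_{t+h}+(\sigma-hc)G$ is the next point of the interpolation with some of its noise removed. Lemma 2 shows that replacing $U$ by its conditional mean $b_t(X_t)$ moves the law of this vector by only $O(h^2)$. The sampler's Gaussian increment then restores the missing noise and converts this distance into a KL cost.

We use the chain rule, data processing and convexity for KL divergence, and the local theory of ODEs with a $C^1$ vector field.

### B.1 Transport Along Characteristics

The first lemma is classical (see Ambrosio et al., 2008, Section 8.1). We include its proof.

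**Lemma 1 (Flow of a Continuity Equation).** *For $0\le r\le h$, let $\rho_r$ be probability densities and $u_r$ vector fields on $\mathbb R^d$, both $C^1$ in $(r,x)$. Suppose that*
$$
\partial_r\rho_r+\nabla\cdot(\rho_ru_r)=0,\qquad \int_0^h\!\!\int|u_r|\,\rho_r\,dx\,dr<\infty .
$$
*Then the flow $\partial_r\Phi_r=u_r(\Phi_r)$, $\Phi_0(x)=x$, exists up to time $h$ on an open set of full $\rho_0$-measure. Each $\Phi_r$ is a diffeomorphism of this set onto its image and pushes $\rho_0$ forward to $\rho_r$.*

*Proof.* Let $\Omega_r$ be the open set of points whose trajectory exists on $[0,r]$. There $\Phi_r$ is a diffeomorphism onto its image. Liouville's formula and the continuity equation give $\rho_r(\Phi_r)\det\nabla\Phi_r=\rho_0$. Thus, for measurable $f\ge0$,
$$
\int_{\Omega_r}f(\Phi_r)\,\rho_0\,dx=\int_{\Phi_r(\Omega_r)}f\,\rho_r\,dx. \tag{5}
$$
Taking $f=|u_r|$ and integrating in $r$ shows that the maximal trajectory has finite expected length under $\rho_0$. A trajectory of finite length is bounded, so it extends to time $h$. Hence $\Omega_h$ has full measure. With $f=1$, (5) now shows that $\Phi_r(\Omega_r)$ has full $\rho_r$-measure, so (5) is the pushforward identity. ∎

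### B.2 The One-Step Coupling

**Lemma 2 (Replacing an Increment by Its Conditional Mean).** *For every $t\in[0,1]$ and $h>0$ there is a measurable function $X'$ of $(Y_0,Y_1,G)$ such that $X'\sim q_t$ and*
$$
\bigl\|X_t+hU-X'-h\,b_t(X')\bigr\|_2\le\tfrac83\,h^2\Lambda. \tag{6}
$$

*Proof.* If $hc>\sigma/2$, take $X'=X_t$. By (4), the left side is at most
$$
h\|U\|_2\le hM\le2h^2cM/\sigma\le2h^2\Lambda .
$$
Assume from now on that $hc\le\sigma/2$.

*Step 1: the flow.* For $0\le r\le h$, put
$$
\sigma_r=\sigma-rc\ge\sigma/2,\qquad W_r=X_t+rU=S_t+rD+\sigma_rG .
$$
Let $\varphi$ be the standard Gaussian density. For fixed $(r,x)$, define the following functions of $(Y_0,Y_1)$:
$$
g=\frac{x-S_t-rD}{\sigma_r},\qquad w=D-cg,\qquad \kappa=\sigma_r^{-d}\varphi(g).
$$
Here $\kappa$ is the density of $W_r$ at $x$ given the endpoints, and $g,w$ are the values of $G,U$ when $W_r=x$. So $W_r$ has density $\rho_r(x)=\mathbb E\kappa>0$, and Bayes' rule reads
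$$
\mathbb E[f(U,G)\mid W_r=x]=\mathbb E[f(w,g)\,\kappa]/\rho_r(x). \tag{7}
$$
Let $u_r(x)=\mathbb E[w\kappa]/\rho_r(x)=\mathbb E[U\mid W_r=x]$. Then $\rho_0=q_t$ and $u_0=b_t$.

Since $\partial_rg=-w/\sigma_r$ and $\nabla g=I_d/\sigma_r$, we have
$$
\partial_r\kappa=\frac{cd+g\cdot w}{\sigma_r}\,\kappa=-\nabla\cdot(w\kappa),\qquad
\nabla\kappa=-\frac{g}{\sigma_r}\,\kappa. \tag{8}
$$
A polynomial times $\varphi$ is bounded. Hence $\kappa$, $w\kappa$ and their first derivatives are bounded by a constant times $1+|D|^2$, uniformly in $(r,x)$. We may therefore differentiate under the expectation, and $\rho$ and $u$ are $C^1$. Averaging the first identity in (8) gives the continuity equation, and $\int|u_r|\rho_r\,dx\le\mathbb E|U|\le M$. Lemma 1 thus provides a flow $\Phi_r$. Define
$$
X'=\Phi_h^{-1}(W_h).
$$
Then $X'\sim q_t$, $\Phi_h(X')=X_t+hU$ almost surely, and $\Phi_r(X')$ has the law of $W_r$ for every $r$.

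*Step 2: the acceleration.* Write $u=u_r(x)$, and let a dot denote $\partial_r+u\cdot\nabla$, the derivative along the flow. The formulas above give
$$
\dot w=\frac{c\,(w-u)}{\sigma_r},\qquad
\dot\kappa=\frac{cd+g\cdot(w-u)}{\sigma_r}\,\kappa .
$$
Differentiating the identity $\mathbb E[(w-u)\kappa]=0$ yields
$$
\rho_r\,\dot u=\frac1{\sigma_r}\,\mathbb E\bigl[(w-u)\,\{c+cd+g\cdot(w-u)\}\,\kappa\bigr].
$$
By the same identity, the constant $c+cd$ contributes nothing. With $R=U-\mathbb E[U\mid W_r]$, (7) therefore gives
$$
\dot u_r(W_r)=\frac1{\sigma_r}\,\mathbb E\bigl[(G\cdot R)\,R\mid W_r\bigr]. \tag{9}
$$
Now $\|R\|_5\le2M$. Conditional Jensen and Hölder's inequality, with $\frac1{10}+\frac15+\frac15=\frac12$, give
$$
\|\dot u_r(W_r)\|_2\le\frac{\|G\|_{10}\|R\|_5^2}{\sigma_r}
\le\frac{4\Lambda}{1-r/(2h)}\le4\Lambda\Bigl(1+\frac rh\Bigr).
$$

*Step 3: Taylor's formula.* The trajectory $r\mapsto\Phi_r(X')$ has initial velocity $b_t(X')$ and acceleration $\dot u_r(\Phi_r(X'))$. By Taylor's formula and Minkowski's inequality,
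$$
\bigl\|\Phi_h(X')-X'-h\,b_t(X')\bigr\|_2
\le\int_0^h(h-r)\,4\Lambda\Bigl(1+\frac rh\Bigr)\,dr=\tfrac83\,h^2\Lambda .
$$
This is (6). ∎

### B.3 Completion of the KL Bound

Fix $k<N$, let $t=t_k$, and take $X'$ from Lemma 2. Put
$$
a=\frac{h\tau^2}{\sigma^2}=\frac{2hc}{\sigma},\qquad
\beta=\min\{h\tau^2,\sigma^2\},\qquad
V=S_{t+h}+\sqrt{\sigma^2-\beta}\;G .
$$
If $\xi$ is a standard Gaussian vector independent of $(Y_0,Y_1,G)$, then $V+\sqrt\beta\,\xi\sim q_{t+h}$.

*Step 1: $V$ is close to an Euler step from $X'$.* We have $X_t+hU-V=\sigma\theta G$, where
$$
\theta=1-\frac a2-\sqrt{\max\{1-a,0\}} .
$$
If $a\le1$, then $\theta=\frac12(1-\sqrt{1-a})^2$. If $a>1$, then $|\theta|\le a/2$. In both cases $|\theta|\le a^2/2$. Using $c^2\le M^2/(d+4)$ and $4\sqrt d\le d+4$, we get
$$
\|X_t+hU-V\|_2\le\frac{2h^2c^2\sqrt d}{\sigma}\le\frac{h^2M^2}{2\sigma}\le\tfrac13\,h^2\Lambda .
$$
Combining this with (6) gives
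$$
\|V-X'-h\,b_t(X')\|_2\le3h^2\Lambda. \tag{10}
$$

*Step 2: the chain rule.* Compare the pair $(X',V+\sqrt\beta\,\xi)$ with $(\widehat Z_k,\widehat Z_{k+1})$. Given $X'$, the second entry of the first pair is a mixture of the laws $\mathcal N(V,\beta I_d)$. Data processing, the chain rule and convexity therefore give
$$
\operatorname{KL}(q_{t+h}\,\|\,p_{k+1})\le\operatorname{KL}(q_t\,\|\,p_k)
+\mathbb E\operatorname{KL}\Bigl(\mathcal N(V,\beta I_d)\,\Big\|\,\mathcal N\bigl(X'+h\widehat b_t(X'),\,h\tau^2I_d\bigr)\Bigr).
$$
By the formula for the divergence between two Gaussians, the last term equals
$$
\frac{\|V-X'-h\widehat b_t(X')\|_2^2}{2h\tau^2}
+\frac d2\Bigl(\frac{\beta}{h\tau^2}-1+\log\frac{h\tau^2}{\beta}\Bigr).
$$
By (10), $X'\sim q_t$ and $\beta\le h\tau^2$, this is at most
$$
\frac{9h^3\Lambda^2}{\tau^2}+\frac h{\tau^2}\bigl\|(b_t-\widehat b_t)(X_t)\bigr\|_2^2+\frac d2\log_+a .
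$$
Finally, $|b_t-\widehat b_t|^2\le2|v_t-\widehat v_t|^2+\frac{\tau^4}{2}|s_t-\widehat s_t|^2$. Summing over the $N=1/h$ steps, starting from $p_0=q_0$, proves (2). ∎

## C Proof of Corollary 1

For real $x$ and $y$,
$$
12x^4+165x^2y^2+117y^4-9(x+y)^4=3(x^2+y^2)(x-6y)^2\ge0 .
$$
Take $x=D_5$ and $y=\tau^2\sqrt{d+4}/(2\sigma)$. The first term of (2) is then at most
$$
\frac{12(d+4)h^2D_5^4}{\sigma^2\tau^2}
+\frac{165}{4}\,\frac{(d+4)^2h^2D_5^2}{\sigma^4}\,\tau^2
+\frac{117}{16}\,\frac{(d+4)^3h^2}{\sigma^6}\,\tau^6 .
$$
These are bounded by the three terms of (3) that contain $h^2$, because
$$
12(d+4)\le\tfrac43(9d+51),\qquad \tfrac{165}{4}\le\tfrac{124}{3},\qquad \tfrac{117}{16}\le\tfrac{68}{3}.
$$
Since $\log_+a\le a^2$, the second term of (2) is at most $hd\tau^4/(2\sigma^4)$, which is smaller than the $\tau^4$ term of (3). The field-error terms in the two bounds are identical, and the last term of (3) is nonnegative. This proves (3). At $\tau=(A_h/B_h)^{1/4}$, its first two terms both equal $\sqrt{A_hB_h}$. ∎
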